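# THE PHASE INTERFACE IN THE COMMUTATIVE DIAGRAM OF NEUMANN BOUNDARY OPTIMAL CONTROL PROBLEMS: CONVERGENCE OF ITS AREA AND A CRITICAL MESH GRADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the Neumann boundary optimal control problems $(P_\alpha)$ and $(P)$ and their piecewise linear approximations $(P_{h\alpha})$ and $(P_h)$, which Tarzia related by a commutative diagram. Without internal sources, each optimal state describes a steady two-phase Stefan problem. We ask whether the area of its solid-liquid interface converges along the diagram.

Let $h$ and $\underline h$ be the largest and smallest element diameters of a regular triangulation. If $\underline h\ge ch^\gamma$ with $\gamma<2$, and the limit state is not identically zero, we prove that the surface measures of the interfaces converge weakly in the interior of the domain as $(h,\alpha)\to(0,\infty)$. This holds in every dimension $n\ge2$, the interface may be singular, and no discrete maximum principle is assumed. The exponent 2 is critical in the plane. For an explicit problem whose boundary temperature is the melting temperature, we construct regular triangulations on which convergence fails for $\gamma=2$ and the discrete length tends to infinity for $\gamma>2$.

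On quasi-uniform triangulations, the interior error against Lipschitz test functions is $O(\varepsilon^{1/k})$. Here $\varepsilon$ is $h^2$ plus the local maximum error of the state, and $k$ bounds the vanishing order of the limit state. The exponent $1/k$ is attained, for every $k\ge2$, by a planar example with $h=0$.

## I. Introduction

This work studies the free boundaries of the optimal states in the commutative diagram of Tarzia [16].

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz domain whose boundary is divided into portions $\Gamma_1,\Gamma_2$ of positive measure. We write
$$H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},\quad a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx.$$
For the discrete problems, $\Omega$ is a polytope and $\tau_h$ is a conforming simplicial triangulation in which $\overline{\Gamma}_1$ is a union of faces. The family is always *regular*: the ratio of the diameter $h_T$ of a simplex to its inradius is bounded. We put $h=\max h_T$ and $\underline h=\min h_T$. The family is *quasi-uniform* if $\underline h\ge ch$. Let $V_h$ be the space of continuous piecewise linear functions, and let $V_{0h}=V_h\cap V_0$. The value $h=0$ means $V_h=V$.

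Fix $b\in\mathbb R$, $M>0$ and $z_d\in H$. The internal source $g$ of [16] is zero throughout. For a heat flux $q\in Q$ and $0<\alpha<\infty$, the state $u_{h\alpha q}\in V_h$ solves
$$a(u_{h\alpha q},v)+\alpha\int_{\Gamma_1}(u_{h\alpha q}-b)v\,dS=-(q,v)_Q,\qquad\forall v\in V_h.\tag{1}$$
For $\alpha=\infty$, the state belongs to $b+V_{0h}$ and solves $a(u_{h\infty q},v)=-(q,v)_Q$ for all $v\in V_{0h}$. We denote by $u_{h\alpha}$ the state of the unique minimizer of
$$J_{h\alpha}(q)=\frac12\|u_{h\alpha q}-z_d\|_H^2+\frac M2\|q\|_Q^2.\tag{2}$$
The pairs $(h,\alpha)$, $(0,\alpha)$, $(h,\infty)$ and $(0,\infty)$ give the problems $(P_{h\alpha})$, $(P_\alpha)$, $(P_h)$ and $(P)$.

As noted in [16], a state $w$ can represent a steady two-phase Stefan problem. The temperature is $w^+/k_2-w^-/k_1$, where $k_1,k_2$ are the conductivities, and the liquid phase is $E(w)=\{x\in\Omega:w(x)>0\}$. The *interface* $\Sigma(w)$ is the reduced boundary of $E(w)$ in $\Omega$. We denote by $\mu_w$ the restriction of $\mathcal H^{n-1}$ to $\Sigma(w)$, and we abbreviate $\mu_{u_{h\alpha}}$ to $\mu_{h\alpha}$.

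We ask whether these measures converge along the diagram. Convergence of the states in $V$ gives no bound on the area of a prescribed level set. Moreover, the gradient of an optimal state can vanish on its interface. The main result is the following (Theorems 8 and 11).

*Suppose that $u_{0\infty}\not\equiv0$ and that $\underline h\ge ch^\gamma$ with $\gamma<2$. Then, against test functions in $C_c(\Omega)$,*
$$\lim_{(h,\alpha)\to(0,\infty)}\mu_{h\alpha}=\lim_{\alpha\to\infty}\mu_{0\alpha}=\lim_{h\to0}\mu_{h\infty}=\mu_{0\infty},$$
*and $\lim_{h\to0}\mu_{h\alpha}=\mu_{0\alpha}$ whenever $u_{0\alpha}\not\equiv0$. For every $\gamma\ge2$ this fails in an example with $n=2$ and $b=0$.*

Thus regularity of the triangulations, which suffices for the states, does not suffice for the area. For quasi-uniform triangulations we also obtain interior error estimates (Theorems 12 and 13).

The limit $\alpha\to\infty$ of the continuous problems is due to Gariboldi and Tarzia [5]. The double limit for distributed controls was studied in [17], and explicit discrete solutions in [1]. Conditions for the presence of two discrete phases were given in [15]. The classical estimates for discrete free boundaries, by Brezzi and Caffarelli [2] and Nochetto [11], use nondegeneracy conditions and control distances and volumes, not surface area.

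The closest methods come from the theory of nodal sets. Our Lemma 4 adapts the doubling argument that Lin and Shen [8] used in periodic homogenization. The covering iteration in Theorem 7 follows Han and Lin [6] and [8]. In [8], classical unique continuation takes over below the period. Finite elements have no such property: Cox, MacLachlan and Steeves [3] give discrete eigenfunctions that vanish on whole elements. We control the exceptional simplices by their energy instead, and this produces the quantity $h^2/\underline h$. Our counterexample shows that this quantity really occurs. It raises the frequency in successive layers, an idea familiar from the counterexamples to unique continuation of Pliś [12], but here the operator is the plane Laplacian and only the mesh is chosen.

The sections are arranged as follows.

In Section II we prove the double convergence of the states and collect the known results that we use.

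In Section III we obtain a harmonic approximation and a doubling inequality for discrete harmonic functions.

In Section IV we bound the area of the discrete interfaces and prove their convergence.

In Section V we construct the counterexample.

In Section VI we prove the error estimates and their sharpness.

## II. Optimal States and Their Interfaces

**Lemma 1.** *If $(h,\alpha)\to(0,\alpha_*)$ with $0<\alpha_*\le\infty$, then $u_{h\alpha}\to u_{0\alpha_*}$ in $H$.*

**Proof.** Take a sequence $(h_j,\alpha_j)\to(0,\alpha_*)$ and controls $q_j\rightharpoonup q$ in $Q$. Testing the state equation with $y_j=u_{h_j\alpha_jq_j}-b$ gives $\|y_j\|_V\le C$ and $\|y_j\|^2_{L^2(\Gamma_1)}\le C/\alpha_j$. Hence weak limits belong to $V_0$ if $\alpha_*=\infty$.

Every $v\in V$ is a strong limit of elements of $V_{h_j}$, which can be taken in $V_{0h_j}$ if $v\in V_0$ [14]. We can therefore pass to the limit in the state equation. By compactness, $u_{h_j\alpha_jq_j}\to u_{0\alpha_*q}$ in $H$.

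Now let $q_j$ be the optimal controls. They are bounded because $J_{h_j\alpha_j}(q_j)\le J_{h_j\alpha_j}(0)\le C$. Along a subsequence with weak limit $q$,
$$J_{0\alpha_*}(q)\le\liminf J_{h_j\alpha_j}(q_j)\le\lim J_{h_j\alpha_j}(f)=J_{0\alpha_*}(f),\qquad\forall f\in Q.$$
So $q$ is the optimal control, and the result follows. □

We call $w\in V_h$ *discrete harmonic* if $a(w,v)=0$ for all $v\in V_h\cap H^1_0(\Omega)$. For $h=0$ this means harmonic. Every state has this property. We write
$$\|w\|_{x,r}^2=\frac1{|B_r|}\int_{B_r(x)}w^2,\qquad S(v)=\{v=0,\ \nabla v=0\}.$$
The following known results will be used.

**(A)** ([6,7]; see also [8, Section 4].) If $v\not\equiv0$ is harmonic in a connected open set, then $S(v)$ has Hausdorff dimension at most $n-2$. If moreover $\|v\|_{x,2r}\le2^\kappa\|v\|_{x,r}$, then $\mathcal H^{n-1}(\{v=0\}\cap B_r(x))\le C(n,\kappa)r^{n-1}$.

**(B)** (Schatz and Wahlbin [13, Theorems 1.1 and 1.2].) For a quasi-uniform family there are $C,L$ such that, if $u$ is harmonic, $w$ is discrete harmonic, $B_r(x)\Subset\Omega$ and $r\ge Lh$, then
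$$\|\nabla(w-u)\|_{L^\infty(B_{r/4}(x))}\le C\big(h\|D^2u\|_{L^\infty(B_r(x))}+r^{-1}\|w-u\|_{x,r}\big),$$
$$\|w-u\|_{L^\infty(B_{r/4}(x))}\le C\big(h^2\log(r/h)\|D^2u\|_{L^\infty(B_r(x))}+\|w-u\|_{x,r}\big).$$
For $h=0$ these are the usual interior estimates.

**(C)** (Naber and Valtorta [9, Theorem 1.1], with a finite covering.) Let $u$ be harmonic and nonconstant, and let $K\subset\Omega$ be compact. Let $I(x,r)$ be the root mean square of $u-u(x)$ on $\partial B_{2r}(x)$, and put
$$\mathcal C_r=\Big\{x\in K:\ \inf_{B_r(x)}r^2|\nabla u|^2<\frac n{16}I(x,r)^2\Big\}.$$
For small $r$, the $r$-neighborhood of $\mathcal C_r$ has volume at most $C(u,K)r^2$.

Let $\nu_w$ be the unit normal to $\Sigma(w)$ pointing into $E(w)$. If $u\not\equiv0$ is harmonic, (A) shows that $\Sigma(u)$ equals $\{u=0\}$ up to an $\mathcal H^{n-1}$-null set, with $\nu_u=\nabla u/|\nabla u|$.

If $w\in V_h$ and $h>0$, then up to a null set $\Sigma(w)$ is a finite union of flat pieces. Each piece is *carried* by a simplex $T$: it lies in $T\cap\{w=0\}$, and on it $\nu_w$ is the direction of $\nabla w|_T\neq0$. A piece lying on a common face is carried by the simplex on its positive side. A simplex $T$ carries an area of at most $Ch_T^{n-1}$.

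Let $\varphi$ be Lipschitz with compact support in $\Omega$. Let $X$ be a vector field that is Lipschitz near $\operatorname{supp}\varphi$ and equals $\nu_u$ $\mu_u$-almost everywhere on $\operatorname{supp}\varphi$. The Gauss-Green formula on $E(w)$ and $E(u)$ gives
$$\int\varphi\,d\mu_w-\int\varphi\,d\mu_u=\int\varphi\,(1-X\cdot\nu_w)\,d\mu_w-\int_\Omega(1_{E(w)}-1_{E(u)})\operatorname{div}(\varphi X)\,dx.\tag{3}$$

## III. Discrete Harmonic Functions and Their Properties

Lemmas 2, 3, 4 and 6 are local. Their constants depend only on $n$, the regularity constant and the stated exponents, so they can be applied after translations and dilations. Let $\pi_h$ be the nodal interpolation operator. The first lemma is the local energy estimate of [10,4]. We include its short proof for linear elements.

**Lemma 2.** *Let $B_r\subset B_R\subset\Omega$ be concentric, with $d=R-r\ge4h>0$. If $z\in V_h$ and $a(z,v)=\int f\cdot\nabla v$ for every $v\in V_h$ supported in $B_R$, then*
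$$\|\nabla z\|_{L^2(B_r)}\le C\big(d^{-1}\|z\|_{L^2(B_R)}+\|f\|_{L^2(B_R)}\big).$$

**Proof.** Take $\eta\in C_c^\infty(B_{r+d/2})$ with $0\le\eta\le1$, $\eta=1$ on $B_r$ and $|D^j\eta|\le Cd^{-j}$ for $j=1,2$. Put
$$\zeta=\eta^2z-\pi_h(\eta^2z),\qquad m_T=\|\eta\nabla z\|_{L^2(T)}+d^{-1}\|z\|_{L^2(T)}.$$
The inverse inequality $h_T\|\nabla z\|_{L^2(T)}\le C\|z\|_{L^2(T)}$ gives $(\max_T\eta)\|\nabla z\|_{L^2(T)}\le Cm_T$. Since $z$ is affine on $T$, the interpolation estimate gives $\|\nabla\zeta\|_{L^2(T)}\le Ch_Td^{-1}m_T$.

We test with $\eta^2z-\zeta$ and use the inverse inequality again. This yields
$$\|\eta\nabla z\|_{L^2}^2\le C\sum_{T\cap\operatorname{supp}\eta\ne\emptyset}\big(d^{-1}\|z\|_{L^2(T)}+\|f\|_{L^2(T)}\big)m_T.$$
Young's inequality completes the proof. □

**Lemma 3.** *Let $B_8\subset\Omega$ and $0<h\le1/8$. Let $w$ be discrete harmonic with $\|w\|_{0,8}\le1$.*

*(i) There is a harmonic function $v$ in $B_6$ with $\|v\|_{C^2(\overline B_4)}\le C$ and $\|w-v\|_{H^1(B_4)}\le Ch$.*

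*(ii) Call a simplex $T\subset B_4$ $t$-exceptional if $\sup_T(|w-v|+|\nabla w-\nabla v|)>t$. If $h\le ct$, the $t$-exceptional simplices carry a total area of at most $Ct^{-2}h^2/\underline h$.*

**Proof.** (i) Lemma 2 bounds $\nabla w$ in $L^2(B_{15/2})$. Take $\eta\in C_c^\infty(B_7)$ equal to 1 on $B_6$, and let $I_h$ be the Scott-Zhang operator [14]. The distribution $F=\eta\Delta w$ satisfies, for smooth $\phi$,
$$|\langle F,\phi\rangle|=|a(w,\eta\phi-I_h(\eta\phi))|\le Ch\|\phi\|_{H^2(B_8)}.$$
Convolution with the fundamental solution $\mathcal N$ of $\Delta$ is bounded from $L^2(B_8)$ to $H^2(B_8)$. By duality, $\|\mathcal N*F\|_{L^2(B_8)}\le Ch$.

The function $v=w-\mathcal N*F$ is harmonic in $B_6$ and bounded in $L^2(B_6)$, hence in $C^2(\overline B_{11/2})$. Lemma 2 on $B_4\subset B_5$, with $z=w-\pi_hv$ and $f=\nabla(v-\pi_hv)$, gives the gradient estimate.

(ii) On $T$, the function $w-v$ differs from an affine function by at most $Ch$ in $W^{1,\infty}(T)$. If $T$ is $t$-exceptional and $h\le ct$, the equivalence of norms for affine functions gives $\|w-v\|^2_{H^1(T)}\ge c't^2h_T^n$. Summing over these simplices and using (i),
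$$\sum h_T^{n-1}\le\underline h^{-1}\sum h_T^n\le Ct^{-2}h^2/\underline h.\qquad□$$

**Lemma 4.** *Let $\kappa>0$ not be an integer. There is $L$ such that, if $w$ is discrete harmonic, $B_r(x)\subset\Omega$ and $r\ge Lh$, then*
$$\|w\|_{x,r}\le2^\kappa\|w\|_{x,r/2}\quad\Longrightarrow\quad\|w\|_{x,r/2}\le2^\kappa\|w\|_{x,r/4}.$$

**Proof.** Otherwise, after scaling, there are discrete harmonic functions $w_j$ in $B_1$ with $h_j\to0$ and
$$\|w_j\|_{0,1}\le2^\kappa,\qquad\|w_j\|_{0,1/2}=1,\qquad\|w_j\|_{0,1/4}<2^{-\kappa}.$$
By Lemma 2, or Caccioppoli's inequality if $h_j=0$, a subsequence converges to some $v$ weakly in $L^2(B_1)$ and $H^1_{\rm loc}$, and strongly in $L^2_{\rm loc}$. Testing with interpolants of smooth functions shows that $v$ is harmonic.

Its expansion in homogeneous harmonic polynomials gives $\|v\|_{0,s}^2=\sum c_m^2s^{2m}$. Therefore
$$0\ge4^{-\kappa}\|v\|_{0,1}^2+4^\kappa\|v\|_{0,1/4}^2-2\|v\|_{0,1/2}^2=\sum_mc_m^24^{-m}\big(2^{m-\kappa}-2^{\kappa-m}\big)^2.$$
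Thus $v=0$, which contradicts $\|v\|_{0,1/2}=1$. □

For a harmonic function $u\not\equiv0$, write $\|u\|_{x,r}^2=\sum c_m(x)^2r^{2m}$. The *vanishing order* at $x$ is the least $m$ with $c_m(x)\neq0$. The functions $c_m^2$ are continuous, so the order is bounded on each compact set $K\subset\Omega$. If $k\ge1$ is an integer bound, then
$$\sum_{m\le k}c_m(x)^2\ge c>0,\qquad\forall x\in K.\tag{4}$$

**Lemma 5.** *Let $u,K,k$ be as above, and put $\kappa=k+\frac12$. There are $r_0,\delta_0>0$ such that every discrete harmonic $w$ with $\|w-u\|_H\le\delta_0$ satisfies*
$$0<\|w\|_{x,r}\le2^\kappa\|w\|_{x,r/2}\qquad\text{for }x\in K,\ 0<r\le r_0,\ r\ge Lh.$$

**Proof.** For small $r$, uniformly on $K$, we have $\|u\|_{x,r}^2\le4^k\|u\|^2_{x,r/2}+Cr^{2k+2}$. By (4), $\|u\|^2_{x,r/2}\ge cr^{2k}$. Hence $\|u\|_{x,r}\le2^{k+1/4}\|u\|_{x,r/2}$ for $r\le r_0$. If $\delta_0$ is small, the assertion follows for $r_0/2\le r\le r_0$. Repeated use of Lemma 4 gives it for the other radii. □

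## IV. Convergence of the Interfaces when $h\to0$ and $\alpha\to+\infty$

### IV.1 A bound for the area

**Lemma 6.** *Let $\kappa>0$ and $0<\theta<1$. There is $C_1$ with the following property. Let $B_8\subset\Omega$ and $0<h\le1/C_1$, and let $w$ be discrete harmonic with $0<\|w\|_{0,8}\le4^\kappa\|w\|_{0,2}$. Then there are finitely many balls $B_{s_i}(y_i)$, with $|y_i|\le1$ and $h\le s_i\le1/2$, such that*
$$\sum_is_i^{n-1-\theta}\le\frac12,\qquad\mu_w(B_1)\le C_1\Big(1+\frac{h^2}{\underline h}\Big)+\sum_i\mu_w(B_{s_i}(y_i)).$$

**Proof.** Suppose that $w_j$ violates the statement with $C_1=j$, and normalize $\|w_j\|_{0,8}=1$. Let $v_j$ be given by Lemma 3. A subsequence converges in $C^1(\overline B_4)$ to a harmonic function $v$ with $\|v\|_{0,2}\ge4^{-\kappa}$.

By (A), we can cover $S(v)\cap\overline B_1$ by finitely many open balls with $|y_i|\le1$, $s_i\le1/2$ and $\sum s_i^{n-1-\theta}\le1/2$. For large $j$, also $s_i\ge h_j$.

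Choose $\psi\in C_c^\infty(B_2\setminus S(v))$ with $0\le\psi\le1$ and $\psi=1$ on $\overline B_1\setminus\bigcup B_{s_i}(y_i)$. Choose $t>0$ with $|v|+|\nabla v|\ge5t$ on $\operatorname{supp}\psi$. For large $j$ we have $|v-v_j|+|\nabla v-\nabla v_j|\le t$.

Consider a point of $\Sigma(w_j)\cap\operatorname{supp}\psi$ carried by a simplex that is not $t$-exceptional. There $|v|+|\nabla w_j-\nabla v|\le2t$, and so
$$\nabla v\cdot\nu_{w_j}\ge|\nabla v|-2|\nabla w_j-\nabla v|\ge t.$$
On the other hand,
$$\int\psi\,\nabla v\cdot\nu_{w_j}\,d\mu_{w_j}=-\int_{E(w_j)}\operatorname{div}(\psi\nabla v)\,dx\le C.$$
Lemma 3(ii) bounds the contribution of the exceptional simplices. We obtain $\int\psi\,d\mu_{w_j}\le C(1+h_j^2/\underline h_j)$ with $C$ independent of $j$, a contradiction. □

**Theorem 7.** *Let $u\not\equiv0$ be harmonic with $u\in H$, let $K\subset\Omega$ be compact, and let $0<\theta<1$. There are $C,r_1,\delta_0>0$ such that every discrete harmonic $w$ with $\|w-u\|_H\le\delta_0$ satisfies*
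$$\mu_w(B_r(x))\le C\Big(r^{n-1}+\frac{h^{1+\theta}}{\underline h}\,r^{n-1-\theta}\Big)\qquad\text{for }x\in K,\ h\le r\le r_1.\tag{5}$$
*For $h=0$ the second term is omitted.*

**Proof.** Apply Lemma 5 to a compact $d$-neighborhood of $K$ in $\Omega$, and put $r_1=\min(d/2,r_0/8)$. For $h=0$ the result follows from (A).

Let $h>0$, and denote the parenthesis in (5) by $\omega(r)$. Let $\Theta$ be the supremum of $\mu_w(B_r(x))/\omega(r)$ over the balls with
$$h\le r\le r_1,\qquad\operatorname{dist}(x,K)+2r\le d.\tag{6}$$
It is finite because the mesh is finite.

If $r\le\max(L,C_1)h$, we sum over the simplices meeting the ball and get
$$\mu_w(B_r(x))\le C\sum h_T^{n-1}\le Ch^n/\underline h\le C\omega(r).$$

For larger $r$, Lemma 5 allows us to apply Lemma 6 after dilation by $1/r$. In the original variables, the resulting balls have radii $s_ir$ and again satisfy (6). Since $\sum\omega(s_ir)\le\omega(r)/2$,
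$$\mu_w(B_r(x))\le C_1\Big(r^{n-1}+\frac{h^2}{\underline h}r^{n-2}\Big)+\frac\Theta2\,\omega(r)\le\Big(C_1+\frac\Theta2\Big)\omega(r).$$
Hence $\Theta\le\max(C,2C_1)$. □

### IV.2 Passage to the limit

**Theorem 8.** *Let $0<\alpha_*\le\infty$ and $u_{0\alpha_*}\not\equiv0$. Suppose that the regular triangulations satisfy $\underline h\ge ch^\gamma$ with $1\le\gamma<2$. Then*
$$\lim_{(h,\alpha)\to(0,\alpha_*)}\int\varphi\,d\mu_{h\alpha}=\int\varphi\,d\mu_{0\alpha_*},\qquad\forall\varphi\in C_c(\Omega).\tag{7}$$
*The values $h=0$ and $\alpha=\infty$ are allowed in this limit.*

**Proof.** Put $u=u_{0\alpha_*}$, and let $w_j=u_{h_j\alpha_j}$ along a sequence. By Lemma 1, $w_j\to u$ in $H$. Since $\{u=0\}$ has volume zero, $1_{E(w_j)}\to1_{E(u)}$ in $L^1(\Omega)$. We proceed in three steps.

(i) Choose $\theta\in(\gamma-1,1)$, so that $h^{1+\theta}/\underline h\to0$. For $x$ in a compact set and small $r$, Theorem 7 gives
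$$\mu_u(B_r(x))+\limsup_j\mu_{w_j}(B_r(x))\le Cr^{n-1}.\tag{8}$$
The measures are therefore locally bounded, and we may assume that $\varphi$ is smooth.

(ii) By (A), $S(u)\cap\operatorname{supp}\varphi$ is covered by finitely many balls with $\sum r_i^{n-1}$ arbitrarily small. By (8), the part of $\varphi$ supported in these balls contributes arbitrarily little in the limit. Using a partition of unity, we may thus assume that $\operatorname{supp}\varphi\subset B_r(x)\setminus S(u)$, where $B_{8r}(x)\subset\Omega$.

(iii) Choose $t_0>0$ with $|u|+|\nabla u|\ge2t_0$ on $\operatorname{supp}\varphi$. We use (3) with $X=\nabla u/\max(|\nabla u|,t_0)$. Its last term tends to zero.

Let $v_j$ be the harmonic approximations given by Lemma 3 on $B_{8r}(x)$, with $v_j=w_j$ if $h_j=0$. They converge to $u$ in $L^2(B_{4r}(x))$ and are bounded in $C^2$, so they converge in $C^1$.

Fix $0<t<t_0/2$. The simplices meeting $\operatorname{supp}\varphi$ on which $|w_j-v_j|+|\nabla w_j-\nabla v_j|$ exceeds $t$ carry an area of at most $Ct^{-2}h_j^{2-\gamma}\to0$. On the rest of $\Sigma(w_j)\cap\operatorname{supp}\varphi$, for large $j$, we have $|u|+|\nabla w_j-\nabla u|\le2t$. There $|\nabla u|\ge t_0$ and $|X-\nu_{w_j}|\le4t/t_0$.

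The first term on the right of (3) is therefore at most $Ct^2+o(1)$ in absolute value. Letting $t\to0$ proves (7). □

**Remark 1.** The condition $u_{0\alpha_*}\not\equiv0$ is automatic if $b\neq0$.

**Remark 2.** For fixed $h>0$ we have $u_{h\alpha}\to u_{h\infty}$ as $\alpha\to\infty$ [16, Theorem 16]. The measures also converge if $u_{h\infty}$ does not vanish identically on any $(n-1)$-face. Indeed, the measure on a hyperplane section of a simplex varies continuously unless the hyperplane contains such a face. Without this condition, (7) still gives $\lim_{h\to0}\limsup_{\alpha\to\infty}|\int\varphi\,d(\mu_{h\alpha}-\mu_{0\infty})|=0$.

## V. Failure of the Convergence at the Critical Grading

### V.1 Alternating triangulations

We identify $\mathbb R^2$ with $\mathbb C$. For $m=2,4,8,\dots$ put $\beta=\pi/(2m)$. Let $\Pi_m(r)$ be the regular $2m$-gon with vertices $O_l=re^{i(2l+1)\beta}$. Its *nodal rays* are the rays $\arg z=2l\beta$. They bisect its sides and include the coordinate half-axes.

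We call a triangulation of $\Pi_m(r)$ *alternating* if it is symmetric in both coordinate axes, its only boundary nodes are the $O_l$, and there are a continuous piecewise linear function $\psi$ and a number $\sigma$ such that
$$\psi(O_l)=(-1)^l,\qquad\int_{\Pi_m(r)}\nabla\psi\cdot\nabla v=\sigma\sum_l(-1)^lv(O_l)\tag{9}$$
for every continuous piecewise linear $v$. Then $\psi$ is the discrete harmonic extension of its boundary values. The choice $v=\psi$ shows that $\sigma>0$. These properties are invariant under dilation.

**Lemma 9.**

*(i) $\Pi_m(1)$ has an alternating triangulation.*

*(ii) Let $\lambda=(1-\beta)/(1+\beta)$. Every alternating triangulation of $\Pi_{2m}(\lambda)$ extends to one of $\Pi_m(1)$.*

*(iii) Let $\lambda=1-\sin\beta$. Every alternating triangulation of $\Pi_m(\lambda)$ extends to one of $\Pi_m(1)$, whose function changes sign across segments of total length at least 2 in the added ring.*

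*In (ii) and (iii), the new function restricts to a nonzero multiple of the old one. All the triangles constructed have angles at least $c$ and diameters at least $c/m$, with an absolute constant $c>0$.*

**Proof.** Let $\phi_A$ be the basis function of a node $A$. Recall that a triangle $ABC$ contributes $-\frac12\cot\angle ACB$ to $\int\nabla\phi_A\cdot\nabla\phi_B$. Put $y_1=\cos\beta/(1+\beta)$.

In each construction, the outer ring of triangles will be symmetric, and the function on it odd, with respect to every nodal ray. Then (9) holds automatically at the nodes of this ring lying on those rays. It also holds at the outer vertices, with some number $\sigma$.

(i) Put $R_l=y_1e^{2il\beta}$, and use the triangles $O_{l-1}R_lO_l$ and $R_lO_lR_{l+1}$. Fill the remaining regular polygon as follows. Inside a regular $p$-gon of radius $s$, with $p\ge8$, place a regular $p/2$-gon of radius $s(1-4/p)$ whose vertices lie on the rays through every second vertex, including the positive real axis. Join each inner vertex to its three nearest outer vertices. Repeat until a square remains, and cut it along both diagonals.

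The function that equals $(-1)^l$ at $O_l$ and zero at all other nodes satisfies (9). A similar cancellation appears in [3].

(ii) In the sector $0\le\arg z\le2\beta$ put
$$O=e^{i\beta},\qquad A=\lambda e^{i\beta/2},\qquad A'=\lambda e^{3i\beta/2},\qquad R=y,\qquad R'=y'e^{2i\beta},$$
where $y,y'\in(\operatorname{Re}A,\operatorname{Re}O)$ will be chosen below. Use the triangles $AA'O$, $ARO$, $\bar ARA$ and $\bar ORO$, and the three triangles at $R'$ analogous to the last three. Their reflections in the nodal rays triangulate the ring.

Let $\psi,\sigma$ belong to the inner triangulation. Define the new function to be $s\psi$ on the inner polygon, zero at $R,R'$ and their images, and $(-1)^l$ at $O_l$. By symmetry, only the equations at $A$ and $A'$ remain. They read
$$(\sigma+\Lambda(y))\,s=F(y),\qquad-(\sigma+\Lambda(y'))\,s=F(y'),\tag{10}$$
where
$$F(y)=\tfrac12\big(\cot\angle AA'O+\cot\angle ARO\big),$$
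$$\Lambda(y)=\int_{ARO}|\nabla\phi_A|^2+\frac12\int_{\bar ARA}|\nabla(\phi_A-\phi_{\bar A})|^2+\frac12\int_{AA'O}|\nabla(\phi_A-\phi_{A'})|^2>0.$$
The formula for $\Lambda$ uses that $\bar ARA$ and $AA'O$ are isosceles. We now show that $F$ takes both signs.

Since $\cos\beta>1-\beta$, we have $\operatorname{Re}A<y_1<\operatorname{Re}O$. The circumcenter of $AA'O$ is $c_*e^{i\beta}$, with
$$c_*=\frac{1-\lambda^2}{2(1-\lambda\cos(\beta/2))}\le\frac{1+\lambda}2=\frac1{1+\beta}.$$
Hence the circumscribed disc contains the disc of center $e^{i\beta}/(1+\beta)$ and radius $\beta/(1+\beta)$. The point $y_1$ is interior to the latter, because its distance from the center is $\sin\beta/(1+\beta)$. The points $R$ and $A'$ lie on opposite sides of $AO$. So for $y=y_1$ we have $\angle AA'O+\angle ARO>\pi$, that is, $F(y_1)<0$.

The base angle $\angle AA'O$ is acute, so $\angle ARO$ is obtuse for $y=y_1$. In general, $\cot\angle ARO$ has the sign of
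$$\operatorname{Im}A\,\operatorname{Im}O-(y-\operatorname{Re}A)(\operatorname{Re}O-y).$$
It follows that
$$y_0=\operatorname{Re}A+\frac{\operatorname{Im}A\,\operatorname{Im}O}{\operatorname{Re}O-\operatorname{Re}A}$$
lies in $(\operatorname{Re}A,y_1)$ and gives an acute angle. Thus $F(y_0)>0$.

The continuous function $F/(\sigma+\Lambda)$ therefore maps $[y_0,y_1]$ onto a neighborhood of zero. We choose $y,y'\in[y_0,y_1]$ at which it takes opposite nonzero values. This solves (10) with $s\neq0$. Note that the interval $[y_0,y_1]$ does not depend on $\sigma$.

(iii) Put $A_l=\lambda O_l$ and $R_l=\frac{1+\lambda}2\cos\beta\,e^{2il\beta}$. Join $R_l$ to the four corners of the trapezoid $A_{l-1}A_lO_lO_{l-1}$. Define the new function as in (ii). The only remaining equation is
$$(\sigma+\Lambda)s=\cot\angle A_0R_0O_0,$$
where $\Lambda>0$ for the same reason as before.

The distance from $R_0$ to the midpoint of $A_0O_0$ is $\frac{1+\lambda}2\sin\beta>\frac12|O_0-A_0|$. So the angle is acute and $s>0$. The function changes sign across each nodal ray in the ring. These segments have total length $2m(1-\lambda)\cos\beta=m\sin(\pi/m)\ge2$.

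It remains to check the shapes. In (ii), the triangles are nondegenerate for $0<\beta\le\pi/4$ and $y,y'\in[y_0,y_1]$. Under the map $z\mapsto(z-1)/\beta$, as $\beta\to0$,
$$O\to i,\qquad A\to-2+\tfrac i2,\qquad A'\to-2+\tfrac{3i}2,\qquad[y_0,y_1]\to[-\tfrac74,-1].$$
The limiting triangles are nondegenerate, so compactness gives uniform angles and diameters comparable to $1/m$.

The same argument applies to (iii), where $A_0\to-1+i$ and $R_0\to-1/2$, and to the outer ring of (i), where $R_l\to-1+2il$. It also applies to the inner rings of (i) after dilation by $p/s$. Their radii are bounded below because $\prod_{p=8,16,\dots}(1-4/p)>0$. □

**Lemma 10.** *For every power of two $N\ge4$, the square $\Pi_2(1)$ has an alternating triangulation with angles at least $c$, smallest diameter comparable to $1/N$, and at most $CN^2$ triangles, whose function changes sign across segments of total length at least $cN$.*

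**Proof.** Start with Lemma 9(i) for $m=N$. Apply (iii) $N$ times, and then (ii) for $m=N/2,N/4,\dots,2$, rescaling at each step. The ratio of the first radius to the last one is
$$\Big(1-\sin\frac\pi{2N}\Big)^N\prod_{m=2,4,\dots,N/2}\frac{2m-\pi}{2m+\pi}\ge c>0,$$
since $m$ runs over powers of two. Hence all diameters are at least $c/N$, which bounds the number of triangles. Each of the $N$ rings of type (iii) has diameters comparable to $1/N$ and contributes a length of at least $2c$. Later steps multiply the function by nonzero factors, so these sign changes persist. □

### V.2 The optimal control problem

**Theorem 11.** *Let $\Omega=(-1,1)^2$, $\Gamma_1=\{|x_1|=1\}$, $b=0$ and $M>0$. There is a smooth $z_d$ for which $u_{0\infty}=\sin(\pi x_1)\sinh(\pi x_2)$ and the following holds.*

*For each $h=2/(2j+1)$, $j\ge1$, choose a power of two $N=N(h)\ge4$. There is a regular family $\tau_h$, with $\underline h\asymp h/N$ and at most $C(h^{-2}+N^2)$ triangles, such that*
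$$\mu_{h\alpha}\big([-h/2,h/2]^2\big)\ge cNh\asymp h^2/\underline h\tag{11}$$
*for all $(h,\alpha)$ sufficiently close to $(0,\infty)$, including $\alpha=\infty$.*

*In particular, (7) fails for $\alpha_*=\infty$ on a family with $\underline h\asymp h^2$ and $O(h^{-2})$ triangles. For each $\gamma>2$, the length of the discrete interface tends to infinity on a family with $\underline h\asymp h^\gamma$.*

**Proof.** (i) Put
$$u=\sin(\pi x_1)\sinh(\pi x_2),\qquad p=-M\pi\cosh(\pi)\sin(\pi x_1)\sin(\pi x_2/2),\qquad z_d=u+\Delta p.$$
Then $u$ is the state of $q=-\partial_nu|_{\Gamma_2}$. The function $p$ is its adjoint state, since $-\Delta p=u-z_d$, $p=0$ on $\Gamma_1$ and $\partial_np=0$ on $\Gamma_2$. Finally, $J_{0\infty}'(q)=Mq-p|_{\Gamma_2}=0$. Thus $u=u_{0\infty}$.

(ii) Divide $\Omega$ into squares of side $h$. On the central square use the dilated triangulation of Lemma 10, with function $\psi$. Cut every other square along both diagonals.

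The mesh is symmetric in both axes, and $z_d$ is odd in each variable. By uniqueness, $w=u_{h\alpha}$ is also odd in each variable. Its values at the corners of the central square are therefore $t,-t,t,-t$, and $w=t\psi$ on that square. So (11) follows once we show that $t\ne0$.

(iii) Suppose that $t=0$ along a sequence $(h,\alpha)\to(0,\infty)$. Then $w$ vanishes on the central square. It is therefore also discrete harmonic on the quasi-uniform mesh in which every square is cut along both diagonals. By Lemma 1 and (B), $\nabla w\to\nabla u$ uniformly on $[-1/3,1/3]^2$.

Choose grid lines $x_1=d$ and $x_2=d$ with $d\to1/4$. We have $\partial_2u\ge c$ on $\{d\}\times[0,d]$ and $\partial_1u\ge c$ on $[0,d]\times\{d\}$. Since $w$ vanishes on the axes, eventually $w\ge0$ on the boundary of $[0,d]^2$ and $w(d,d)>0$.

On this mesh, each interior nodal value is the mean of its four diagonal neighbors. Hence $w\ge0$ at all nodes of $[0,d]^2$. The equality $w(h/2,h/2)=0$ then propagates along the diagonal to $(d,d)$, a contradiction.

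(iv) For $\gamma\ge2$, take $N\asymp h^{1-\gamma}$. Then (11) places a mass of at least $ch^{2-\gamma}$ in a square shrinking to the origin, whereas $\mu_u(\{0\})=0$. This proves the last assertions. □

## VI. Error Estimates on Quasi-Uniform Triangulations

Let $u=u_{0\alpha_*}\not\equiv0$ and $w=u_{h\alpha}$. Let $K\subset D\Subset\Omega$, with $K$ compact and $D$ open. Let the integer $k\ge1$ bound the vanishing order of $u$ on $K$. We define
$$\varepsilon=\|w-u\|_{L^\infty(D)}+h^2.$$
For quasi-uniform triangulations, (B) and Lemma 1 give $\varepsilon\le C(\|w-u\|_H+h^2|\log h|)\to0$ as $(h,\alpha)\to(0,\alpha_*)$.

**Theorem 12.** *Suppose that the triangulations are quasi-uniform, or that $h=0$. For $(h,\alpha)$ close to $(0,\alpha_*)$ and every Lipschitz function $\varphi$ supported in $K$,*
$$\Big|\int\varphi\,d\mu_w-\int\varphi\,d\mu_u\Big|\le C\|\varphi\|_{W^{1,\infty}}\,\varepsilon^{1/k}.\tag{12}$$
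*Moreover,*
$$|K\cap(E(w)\triangle E(u))|\le C\begin{cases}\varepsilon,&k=1,\\ \varepsilon|\log\varepsilon|,&k=2,\\ \varepsilon^{2/k},&k\ge3.\end{cases}\tag{13}$$
*The constant $C$ is independent of $h$, $\alpha$ and $\varphi$.*

**Proof.** We may assume that $0<\varepsilon<1/2$ and $\|\varphi\|_{W^{1,\infty}}\le1$. Within $K$, both interfaces and the symmetric difference lie in
$$Z=\{x\in K:|u(x)|\le\varepsilon\}.$$
If $u$ is constant, $Z$ is eventually empty. So let $u$ be nonconstant, and suppose first that $k\ge2$.

(i) *Decomposition by scales.* Fix a small $r_*>0$. Put $\rho=L\varepsilon^{1/k}\ge Lh$, where $L\ge1$ is as in (B). Put $r_j=2^j\rho$ for $0\le j\le J$, where $r_*/2<r_J\le r_*$.

Let $Z_j$ consist of the points $x\in Z\setminus\mathcal C_\rho$ for which $j$ is the largest index with $x\notin\mathcal C_{r_j}$. For $j<J$ we have $Z_j\subset\mathcal C_{2r_j}$. Fix a small $\vartheta<1/4$. By (C), a maximal separated subset of $Z_j$ gives a covering of $Z_j$ by at most $Cr_j^{2-n}$ balls $B_{\vartheta r_j}(x)$ with $x\in Z_j$. This also holds for $j=J$, since $r_J>r_*/2$.

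(ii) *Estimates on one ball.* Let $x\in Z_j$ and $r=r_j$. Since $|c_0(x)|\le\varepsilon$, (4) gives $I(x,r)\ge cr^k$ for small $\varepsilon$. Put $G=I(x,r)/r$. The definition of $\mathcal C_r$ and interior estimates give
$$|\nabla u|\ge cG,\qquad|D^2u|\le CG/r\quad\text{on }B_r(x),\qquad G\ge cr^{k-1}.$$
If $\vartheta$ is small, the derivative of $u$ in the fixed direction of $\nabla u(x)$ is at least $cG/2$ on $B_{\vartheta r}(x)$. Consequently $|Z\cap B_{\vartheta r}(x)|\le C\varepsilon r^{n-k}$.

The field $X=\nabla u/|\nabla u|$ satisfies $|\nabla X|\le C/r$ on this ball. By (B), on $\Sigma(w)\cap B_{\vartheta r}(x)$,
$$|X-\nu_w|\le\frac{2|\nabla w-\nabla u|}{|\nabla u|}\le C\Big(\frac hr+\frac\varepsilon{r^k}\Big)\le C\frac\rho r.$$
Theorem 7 and quasi-uniformity give $\mu_w(B_r(x))\le Cr^{n-1}$. We sum over the covering and use $1-X\cdot\nu_w=\frac12|X-\nu_w|^2$. This yields
$$|Z_j|\le C\varepsilon r_j^{2-k},\qquad\int_{Z_j}(1-X\cdot\nu_w)\,d\mu_w\le C\rho^2/r_j.\tag{14}$$
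Summing the first estimate over $j$ and adding $|\mathcal C_\rho|\le C\rho^2$ gives (13).

(iii) *The area.* Let $U$ be the $\rho$-neighborhood of $\mathcal C_\rho$. By (C), $|U|\le C\rho^2$, and $U$ is covered by $C\rho^{2-n}$ balls of radius $2\rho$ centered in $K$. Hence Theorem 7 gives $\mu_w(U)+\mu_u(U)\le C\rho$.

Choose $0\le\chi\le1$ that vanishes within distance $\rho/2$ of $\mathcal C_\rho$, equals 1 outside $U$, and satisfies $|\nabla\chi|\le C/\rho$. The critical points of $u$ in $K$ belong to $\mathcal C_\rho$, so (3) applies to $\varphi\chi$. By (14), the left side of (12) is at most
$$C\rho+C\frac{|U|}\rho+C\sum_j\Big(\frac{\rho^2}{r_j}+\varepsilon r_j^{1-k}\Big)\le C\rho.$$

(iv) If $k=1$, then $|\nabla u|\ge c$ on a fixed neighborhood of $K\cap\{u=0\}$, which contains $Z$ for small $\varepsilon$. Thus $|Z|\le C\varepsilon$. We use (3) with $X=\nabla u/\max(|\nabla u|,c)$, together with (B) and Theorem 7 at a fixed radius. This bounds the left side of (12) by $C((h+\varepsilon)^2+\varepsilon)\le C\varepsilon$. □

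**Theorem 13.** *Let $k\ge2$, $\Omega=\{1<|z|<2\}\subset\mathbb C$, $\Gamma_1=\{|z|=1\}$, $b=1$ and $M>0$. There are a smooth $z_d$, a compact set $K$ on which the largest vanishing order of $u_{0\infty}$ is $k$, and a function $\varphi$, for which both sides of (12), and both sides of (13), are comparable when $h=0$ and $\alpha\to\infty$.*

**Proof.** (i) *The data.* Put $z_0=3i/2$ and $F(z)=1+(z-z^{-1})P(z+z^{-1})$. The map $z+z^{-1}$ is conformal at $z_0$ and takes the nonreal value $5i/6$. Hermite interpolation at $\pm5i/6$ therefore gives a real polynomial $P$ with $F(z)=(z-z_0)^k+O(|z-z_0|^{k+1})$. Let $u=\operatorname{Re}F$.

With $t=1/\alpha$ and $z=re^{i\phi}$, put
$$\Phi_{0,t}=\log r+t,\qquad\Phi_{m,t}=\big(r^m-r^{-m}+tm(r^m+r^{-m})\big)\cos m\phi\quad(m\ge1).$$
These harmonic functions satisfy the homogeneous Robin condition on $\Gamma_1$. The function $u-1$ is a finite combination of the $\Phi_{m,0}$ with $m\ge1$. If $z_d-1$ contains only finitely many cosine modes, orthogonality in (2) gives
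$$u_{0\alpha}=1+\sum_m\frac{(z_d-1,\Phi_{m,t})_H}{\|\Phi_{m,t}\|_H^2+M\|\partial_r\Phi_{m,t}\|_Q^2}\,\Phi_{m,t}.$$

Take $z_d=1+d_0\zeta(r)+\sum_{m\ge1}d_m\Phi_{m,0}$, where $\zeta$ is smooth, $(\zeta,\log r)_H=0$ and $(\zeta,1)_H\ne0$. Choose the $d_m$, $m\ge1$, so that $u_{0\infty}=u$. Then $u_{0\alpha}=u+tu_1+O(t^2)$ in $C^1(\overline\Omega)$. The radial term contributes a nonzero multiple of $d_0$ to $u_1(z_0)$, so we can arrange that $u_1(z_0)=-1$. For $K$ a small closed disc about $z_0$, we then have $\varepsilon\asymp t$.

Near $z_0$, use a conformal coordinate $\xi$ with $F=\xi^k$. Then
$$u_{0\alpha}=\operatorname{Re}\xi^k-tG_t(\xi),$$
where $G_t$ is bounded in $C^1$ and $G_t(0)\to1$.

(ii) *The volume.* In a fixed small disc, the symmetric difference contains $\{0<\operatorname{Re}\xi^k<t/2\}$. This set has area at least $ct|\log t|$ if $k=2$, and at least $ct^{2/k}$ if $k\ge3$.

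(iii) *The length.* Take $\varphi=\eta(|\xi|)\,|d\xi/dz|$, where $0\le\eta\le1$ is a smooth cutoff with small support and equal to 1 near zero. Integration of $\varphi$ then measures length in the $\xi$-plane with weight $\eta$. Put $\rho=t^{1/k}$, and fix a large $R\ge2$.

For $s=|\xi|\ge R\rho$, the interface has the equation $\cos(k\arg\xi)=(\rho/s)^kG_t(\xi)$. It consists of $2k$ arcs $\arg\xi=\phi_i(s)$ with $s|\phi_i'|\le C(\rho/s)^k$. Their weighted length exceeds that of the $2k$ rays of $\Sigma(u)$ by at most
$$C\int_{R\rho}^\infty(\rho/s)^{2k}\,ds\le C\rho R^{1-2k}.$$

In $|\xi|<R\rho$, the rescaled state $t^{-1}u_{0\alpha}(\rho\xi)$ tends to $\operatorname{Re}\xi^k-1$ in $C^1$. The limiting zero set is regular and transversal to $|\xi|=R$. Hence the length divided by $\rho$ tends to
$$2k\int_1^R(1-s^{-2k})^{-1/2}\,ds\le2k(R-c_0),$$
where
$$c_0=\int_1^2\big[(1-s^{-2})^{-1/2}-(1-s^{-4})^{-1/2}\big]\,ds>0.$$
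Here we used $k\ge2$ and $\int_1^R(1-s^{-2})^{-1/2}ds=\sqrt{R^2-1}<R$.

The length of $\Sigma(u)$ in this disc is $2kR\rho$. Therefore
$$\int\varphi\,d\mu_{0\infty}-\int\varphi\,d\mu_{0\alpha}\ge\big(2kc_0-CR^{1-2k}-o(1)\big)\rho.$$
For $R$ large and $t$ small, this is at least $c\,\varepsilon^{1/k}$. □

## Conclusions

For problems without internal source and with a nonzero limit state, the interface measures converge in the interior of $\Omega$ as $(h,\alpha)\to(0,\infty)$, provided that the regular triangulations satisfy $\underline h\ge ch^\gamma$ with $\gamma<2$. In the plane this range of exponents cannot be enlarged: in an example with $b=0$, a single crossing of the interface produces a spurious length of at least $ch^2/\underline h$. On quasi-uniform triangulations, the order of the interior error is governed by the vanishing order of the limit state. Convergence up to $\partial\Omega$, and the optimality of the exponent 2 for $n\ge3$, are not established here.

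## References

[1] J. Bollati, M. C. Olguin, D. A. Tarzia, Explicit discrete solution for some optimization problems and estimations with respect to the exact solution, arXiv:2603.11313.

[2] F. Brezzi, L. A. Caffarelli, Convergence of the discrete free boundaries for finite element approximations, RAIRO Anal. Numér. 17 (1983), 385-395.

[3] G. Cox, S. MacLachlan, L. Steeves, Unique continuation principles for finite-element discretizations of the Laplacian, arXiv:2410.08963.

[4] A. Demlow, J. Guzmán, A. H. Schatz, Local energy estimates for the finite element method on sharply varying grids, Math. Comp. 80 (2011), 1-9.

[5] C. M. Gariboldi, D. A. Tarzia, Convergence of boundary optimal control problems with restrictions in mixed elliptic Stefan-like problems, Adv. Diff. Eq. Control Processes 1 (2008), 113-132.

[6] Q. Han, F.-H. Lin, On the geometric measure of nodal sets of solutions, J. Partial Differential Equations 7 (1994), 111-131.

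[7] R. Hardt, L. Simon, Nodal sets for solutions of elliptic equations, J. Differential Geom. 30 (1989), 505-522.

[8] F. Lin, Z. Shen, Nodal sets and doubling conditions in elliptic homogenization, Acta Math. Sin. (Engl. Ser.) 35 (2019), 815-831; arXiv:1805.09475.

[9] A. Naber, D. Valtorta, Volume estimates on the critical sets of solutions to elliptic PDEs, Comm. Pure Appl. Math. 70 (2017), 1835-1897; arXiv:1403.4176.

[10] J. A. Nitsche, A. H. Schatz, Interior estimates for Ritz-Galerkin methods, Math. Comp. 28 (1974), 937-958.

[11] R. H. Nochetto, A note on the approximation of free boundaries by finite element methods, RAIRO Modél. Math. Anal. Numér. 20 (1986), 355-368.

[12] A. Pliś, On non-uniqueness in Cauchy problem for an elliptic second order differential equation, Bull. Acad. Polon. Sci. 11 (1963), 95-100.

[13] A. H. Schatz, L. B. Wahlbin, Interior maximum-norm estimates for finite element methods, Part II, Math. Comp. 64 (1995), 907-928.

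[14] L. R. Scott, S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990), 483-493.

[15] D. A. Tarzia, Numerical analysis for the heat flux in a mixed elliptic problem to obtain a discrete steady-state two-phase Stefan problem, SIAM J. Numer. Anal. 33 (1996), 1257-1265.

[16] D. A. Tarzia, A commutative diagram among discrete and continuous Neumann boundary optimal control problems, Adv. Diff. Eq. Control Processes 14 (2014), 23-54.

[17] D. A. Tarzia, Double convergence of a family of discrete distributed mixed elliptic optimal control problems with a parameter, in System Modeling and Optimization (CSMO 2015), Springer, 2016.
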